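# A Gate-Free Theory for Multinomial Logistic Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical theory of mixture-of-experts (MoE) classifiers has been built one gating function at a time, and each result assumes that the fitted gate has the correct parametric form. We ask what can be learned about the experts when nothing is known about the gate. For $k$ multinomial logistic experts on $K$ classes, with one label per input, there is a sharp threshold. If $K>k$, then for every measurable gate that uses all the experts, and for almost every choice of experts, the model is identifiable among all models with at most $k$ experts and arbitrary gates. If $K\le k$, no model is. Above the threshold, we give an estimator that knows neither the gate nor $k$ and recovers the experts at the rate $n^{-1/2}$, with no smoothness assumption on the gate. For positive gates, a one-step correction attains the semiparametric efficiency bound. The main tool is a rigidity theorem for weighted sums of softmax vectors.

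## 1. Introduction

A mixture of experts (Jacobs et al., 1991) combines several predictors with weights that depend on the input. For classification, Nguyen et al. (2024) began the study of how fast the experts can be estimated. They analyzed multinomial logistic experts under the softmax gate, attributed slow rates to an interaction between the gate and the experts, and proposed transforming the input of the gate. Later work treats sigmoid gates (Pham et al., 2026) and contaminated models (Yan et al., 2026). Tran et al. (2026) report near-parametric rates under the softmax gate after merging redundant experts. In all of these papers the gate lies in a known parametric family. It has therefore been unclear whether the experts are determined by the data or by the assumed form of the gate.

Classical identifiability criteria for discrete mixtures do not settle this. They rely on repeated trials, at least $2k-1$ in the binomial case (Teicher, 1963; Jiang & Tanner, 1999; Grün & Leisch, 2008). The single-label results of Auder et al. (2021) and Li et al. (2026) concern constant weights. Nonparametric weights have been studied for continuous responses (Huang & Yao, 2012; Kitamura & Laage, 2018), where each input carries a whole response distribution. A classifier provides only $K-1$ numbers at each input.

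**Problem Setup.** The input $X$ has a Lebesgue density and takes values in a compact set $\mathcal X\subset\mathbb R^d$. The label $Y$ takes values in $[K]$, where $K\ge2$. An expert has parameter $\theta_i=(a_{is},b_{is})_{s\in[K-1]}\in(\mathbb R\times\mathbb R^d)^{K-1}$. With $a_{iK}=0$ and $b_{iK}=0$, put
$$u(x;\theta_i):=\big(\exp(a_{is}+b_{is}^\top x)\big)_{s\in[K]},\qquad f(x;\theta_i):=\frac{u(x;\theta_i)}{\langle\mathbf 1,u(x;\theta_i)\rangle}.$$
For $\theta=(\theta_1,\dots,\theta_m)$, let $F_\theta(x)$ be the $K\times m$ matrix with columns $f(x;\theta_j)$. A *gate* is any measurable map $\pi$ from $\mathcal X$ to the probability simplex of $\mathbb R^m$, and we write $g_{\pi,\theta}:=F_\theta\pi$. We observe $n$ independent copies of $(X,Y)$, whose vector of class probabilities given $X=x$ is
$$g_*(x)=\sum_{i=1}^k\pi_i^*(x)f(x;\theta_i^*).\tag{1}$$
The number $k$, the experts $\theta^*$ and the gate $\pi^*$ are unknown. Our only standing assumption on the gate is that every expert is used: $\mathbb E\pi_i^*(X)>0$ for all $i$. Softmax, sigmoid, sparse and deep routers are all allowed.

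**Minimum Distance Estimation.** Maximum likelihood is unsuitable here, since an arbitrary gate can adapt to each observed label. We use instead that $g_*(x)$ lies in the convex hull of the experts. Let $\mathcal B$ be the unit ball of the Sobolev space $W^{2d,2}$ of $\mathbb R^K$-valued functions on an open cube containing $\mathcal X$, and set
$$Q_n(\theta):=\sup_{\psi\in\mathcal B}\frac1n\sum_{t=1}^n\Big[\psi_{Y_t}(X_t)-\max_j\langle\psi(X_t),f(X_t;\theta_j)\rangle\Big].\tag{2}$$
Fix a compact set $\Theta$ of expert parameters containing the true ones. Let $\widehat k_n$ be the least $m\in[K-1]$ with $\min_{\Theta^m}Q_n\le n^{-1/4}$, or $K-1$ if there is none. Let $\widehat\theta_n$ minimize $Q_n$ over $\Theta^{\widehat k_n}$.

**Main Challenges.** An unknown gate can hide the experts. If $\pi_i^*(x)\propto\langle\mathbf 1,u(x;\theta_i^*)\rangle$, then
$$g_*(x)\propto\sum_{i=1}^k u(x;\theta_i^*).\tag{3}$$
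Exchanging the class-1 parameters of two experts leaves this sum unchanged. Hence the exceptional set of experts must depend on the gate. Moreover, a competing model has no gating parameters in which to expand, and its gate can reproduce any singularity of $g_*$. When $K=k+1$, the experts impose a single equation on $g_*(x)$ at each input, and we must rule out every other solution of that equation.

| Setting | Gate | Experts | Result |
|---|---|---|---|
| $K>k$ | arbitrary, unknown | almost every choice | identifiable, rate $n^{-1/2}$ |
| $K\le k$ | arbitrary, unknown | every choice | not identifiable |

*Table 1: Recovery of $k$ experts from labels in $K$ classes.*

**Contribution.** There are two main results (see Table 1).

**1. Identifiability.** Theorem 3.1 shows that $K\ge k+1$ classes suffice for every gate, under an explicit condition that holds for almost all experts. It applies in every input dimension, including $d=1$. Proposition 3.2 shows that the threshold is exact.

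**2. Estimation.** Theorem 4.1 bounds the error in the experts by the error in the class probabilities, simultaneously over all fitted gates. Theorem 4.2 gives the rate $n^{-1/2}$ for $\widehat\theta_n$, and Theorem 4.3 gives an efficient estimator.

**Practical Implications.**

**1. Model design.** With more classes than experts, inference on the experts needs no model for the router, so it is unaffected by misspecification of the router.

**2. Interpretation.** With $K\le k$, which includes every binary mixture, a conclusion about individual experts requires restrictions beyond (1).

**3. Expert selection.** Under an unrestricted router, one surplus expert already destroys identifiability. The number of experts should then be selected rather than over-specified.

**Outline.** Section 2 states the condition on the experts. Sections 3 and 4 treat identifiability and estimation, and Section 5 concludes. Full proofs are in the appendices.

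**Notations.** We write $[n]=\{1,\dots,n\}$, $e_s$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The pairing $\langle y,y'\rangle=\sum_sy_sy_s'$ is bilinear, also over $\mathbb C$. The product $\odot$ and the exponential of a vector are taken coordinatewise. The exterior product $v_1\wedge\dots\wedge v_m$ is the vector of maximal minors, which vanishes exactly when the $v_j$ are linearly dependent. The Total Variation distance is $V$, and "a.s." refers to the law of $X$.

## 2. Preliminaries

The gate in (3) is built from the same exponentials as the experts. We now describe the finitely many exponentials that any given gate can involve.

Let $\mathcal E$ be the ring of finite sums $\sum_\gamma c_\gamma(x)e^{\gamma^\top x}$, with distinct $\gamma\in\mathbb R^d$ and nonzero real polynomials $c_\gamma$. This representation is unique, and the vectors $\gamma$ are called its *frequencies*. Elements of $\mathcal E$ are analytic. Thus $\mathcal E$ is an integral domain, and its nonzero elements are a.s. nonzero.

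**Definition 2.1 (Relations of a Gate).** A *relation* of a gate $\pi$ on $k$ experts is a vector $A\in\mathcal E^k$ with $\sum_iA_i(X)\pi_i(X)=0$ a.s. The gate is *free* if its only relation is zero. Fix any maximal family of relations that is linearly independent over $\mathcal E$. It has at most $k$ members. Let $\Gamma(\pi)\subset\mathbb R^d$ be the $\mathbb Q$-span of their frequencies.

**Definition 2.2 (Regular Experts).** We call $\theta^*$ *regular* for $\pi^*$ if at least one of the following holds.

- **(R1)** The vectors $b_{is}^*$, for $i\in[k]$ and $s\in[K-1]$, are linearly independent over $\mathbb Q$ in $\mathbb R^d/\Gamma(\pi^*)$.
- **(R2)** The gate is free, and the vectors $b_{is}^*-b_{1s}^*$, for $2\le i\le k$ and $s\in[K-1]$, are linearly independent over $\mathbb Q$.

Neither condition involves the intercepts.

**Proposition 2.3.**

*(a) For every gate, Lebesgue-almost every $\theta^*$ satisfies (R1).*

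*(b) For the softmax gate $\pi_i\propto\exp(\beta_{0i}+\beta_{1i}^\top x)$, one may take $\Gamma(\pi)$ inside the $\mathbb Q$-span of the $\beta_{1i}$.*

*(c) A gate that sends each input to one expert, and uses every expert, is free. So is the modified softmax gate $\pi_i\propto\exp(\beta_{0i}+\beta_{1i}^\top M(x))$ with distinct $\beta_{1i}$, if $M$ applies to each coordinate a non-affine function $\mu:\mathbb R\to\mathbb R$ that extends meromorphically to $\mathbb C$.*

The proof is in Appendix C.1. Part (c) covers the transformations $\tanh$, $\cos$, sigmoid and powers proposed by Nguyen et al. (2024).

**Loss Function.** If $\theta$ has $k$ experts, put $\mathcal D(\theta,\theta^*):=\min_\sigma(\sum_i\|\theta_{\sigma(i)}-\theta_i^*\|^2)^{1/2}$, where $\sigma$ ranges over permutations. Otherwise put $\mathcal D(\theta,\theta^*):=1$.

## 3. Identifiability under an Arbitrary Gate

In this section the expert parameters are not restricted to $\Theta$.

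### 3.1 More Classes than Experts

**Theorem 3.1 (Identifiability).** *Let $K>k$ and let $\theta^*$ be regular for $\pi^*$. Suppose that $\theta$ has $m\le k$ experts and that $g_*(X)$ lies a.s. in the column space of $F_\theta(X)$. Then $m=k$ and $\theta$ is a permutation of $\theta^*$. Moreover, $F_{\theta^*}(X)$ has rank $k$ a.s.*

*In particular, if $g_{\pi,\theta}=g_*$ a.s. for some gate $\pi$ and at most $k$ experts, then after relabeling $\theta=\theta^*$ and $\pi=\pi^*$ a.s.*

The proof is in Appendix A.2. We make three comments.

(i) Regularity is required only of the true model. The competing experts and gate are unrestricted, and the competing weights may even be negative.

(ii) Condition (R2) allows one collapsed expert, that is, one whose slopes all vanish. It also makes no reference to the gating parameters. This is what the modified softmax gate gains in our setting.

(iii) Nguyen et al. (2024, Propositions 2.1 and 4.2) state identifiability within their gate families with no condition of this kind, but some condition is needed. Take three experts, of which two are collapsed, distinct, and have the same gating slope. Only a weighted average of these two enters $g_*$. We do not use the results of that paper.

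### 3.2 Limits of Identifiability

**Proposition 3.2 (Sharpness).**

*(a) If $K\le k$, every model (1) has a continuum of representations with at most $k$ experts.*

*(b) Let $K>k\ge2$, and suppose $(a_{1s}^*,b_{1s}^*)\ne(a_{2s}^*,b_{2s}^*)$ for $s=1,2$. Then there is a positive analytic gate $\pi^*$ for which $g_*$ has a second representation with $k$ experts.*

*(c) Every model (1) has a continuum of representations with $k+1$ experts, in which $\theta_1^*$ is replaced by two different experts.*

*(d) If two distinct true experts have the same slopes, for example if both are collapsed, then for every gate $g_*$ has a continuum of representations with $k$ experts.*

Here representations are counted as different only if their experts differ beyond relabeling. The proof is in Appendix C.2.

### 3.3 Proof Sketch

Theorem 3.1 reduces to a statement that involves neither inputs nor gates. Let $\mathbb T:=\{y\in\mathbb C^K:y_K=0\}$, and let $\mathbb T_{\mathbb R}$ be its set of real points. Put $Z(y):=\sum_se^{y_s}$. An *exponential vector* is a map
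$$z=(z_1,\dots,z_k)\in\mathbb T^k\ \longmapsto\ \exp(Lz+c),$$
where $L:\mathbb T^k\to\mathbb T$ is linear with real coefficients and $c\in\mathbb T_{\mathbb R}$.

**Theorem 3.3 (Rigidity).** *Let $1\le m\le k<K$. Let $w_1,\dots,w_k$ be nonzero real numbers with nonzero sum, and put*
$$p(z):=\sum_{i=1}^kw_i\frac{e^{z_i}}{Z(z_i)}.$$
*Let $v_1,\dots,v_m$ be exponential vectors with $\omega:=v_1\wedge\dots\wedge v_m\not\equiv0$ and $p\wedge\omega\equiv0$. Then $m=k$, and $v_1,\dots,v_k$ are $e^{z_1},\dots,e^{z_k}$ in some order.*

For the reduction, note that a competing model produces relations of $\pi^*$. Regularity gives a ring homomorphism that turns the true logits into independent variables $z_i$ and replaces the gate by constants $w_i$. It sends the competing experts to exponential vectors.

To prove Theorem 3.3, we study the translations of $z$ that change the span of the $v_j$ only by rescaling the classes. Counting linear equations shows that these symmetries form a space of dimension at least $K-1$. Following a symmetry into a pole of $p$ produces a vector in the span. Since the span has dimension at most $k<K$, there is little room for such vectors. This forces every symmetry to shift all the $z_i$ equally, and the vectors produced are then the $e^{z_i}$ themselves.

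## 4. Expert Estimation under an Arbitrary Gate

Throughout this section $K>k$ and $\theta^*\in\Theta^k$. Let $Q(\theta)$ be defined as in (2), with the sample average replaced by an expectation. Put
$$\kappa(\pi^*,\theta^*):=\inf\Big\{\frac{Q(\theta)}{\mathcal D(\theta,\theta^*)}:\ m\le k,\ \theta\in\Theta^m,\ \mathcal D(\theta,\theta^*)>0\Big\}.$$
The positive constants $C$ and $c$ depend only on $\mathcal X$, $\Theta$ and $K$.

**Theorem 4.1 (Total Variation Lower Bound).**

*(a) If $\theta^*$ is regular for $\pi^*$, then $\kappa:=\kappa(\pi^*,\theta^*)>0$. For every $m\le k$, every $\theta\in\Theta^m$ and every gate $\pi$,*
$$\mathbb E_X\big[V(g_{\pi,\theta}(X),g_*(X))\big]\ge c\,\kappa\,\mathcal D(\theta,\theta^*).$$

*(b) Fix $k$, $K$, $\Theta$ and the law of $X$. For all $\varepsilon,\eta>0$ there is $\kappa_0>0$ such that, for every gate with $\min_i\mathbb E\pi_i^*(X)\ge\varepsilon$, the set $\{\theta^*\in\Theta^k:\kappa(\pi^*,\theta^*)<\kappa_0\}$ has volume at most $\eta$.*

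The proof is in Appendix B.1. By part (a), any fitted model with at most $k$ experts estimates the experts at least as fast as it estimates the class probabilities, whatever its router. For a rough gate the latter rate can be arbitrarily slow. The next theorem shows that the experts do not have to inherit it.

**Theorem 4.2 (Expert Estimation Rate).** *If $\kappa:=\kappa(\pi^*,\theta^*)>0$, then for every $n$,*
$$\mathbb E\big[\mathcal D^2(\widehat\theta_n,\theta^*)\big]\le\frac{C}{n\min(\kappa,1)^4}.$$
*Moreover, $\mathbb P(\widehat k_n\ne k)\le Ce^{-c\sqrt n}$ whenever $n>(2/\kappa)^4$.*

The proof is in Appendix B.2. By Theorem 4.1(b), one constant serves all gates that give each expert a share at least $\varepsilon$, outside a gate-dependent set of experts of volume $\eta$. The gate may even change with $n$.

Finally, we identify the best asymptotic variance. Let $P(x)$ be the orthogonal projection onto the complement of the column space of $F_{\theta^*}(x)$. Let $J(x)$ be the Jacobian of $\theta\mapsto F_\theta(x)\pi^*(x)$ at $\theta^*$. With $^+$ denoting the pseudoinverse, define
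$$W:=\big(P\,\mathrm{diag}(g_*)P\big)^+,\qquad \mathcal I:=\mathbb E\big[J^\top WJ\big].$$

**Theorem 4.3 (Efficiency).** *There is an estimator $\widetilde\theta_n$, using neither $k$ nor $\pi^*$, with the following property. If $\theta^*$ is regular for $\pi^*$, then $\mathcal I$ is positive definite and, after relabeling,*
$$\sqrt n(\widetilde\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$
*If also $\min_i\pi_i^*(X)>0$ a.s., then there are smooth submodels through the truth, parametrized by $\theta$, whose Fisher information is arbitrarily close to $\mathcal I$. Hence $\mathcal I^{-1}$ is the semiparametric efficiency bound.*

The proof is in Appendix B.3.

## 5. Discussion

Generic multinomial logistic experts can be recovered without knowledge of the gate exactly when the classes outnumber them. In that case an unknown gate costs nothing in the rate.

**Technical novelty.** The new ingredients are Theorem 3.3 and the reduction from an arbitrary measurable gate to it. Several supporting ideas come from elsewhere.

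- Treating rationally independent exponentials as independent variables goes back to Ritt (1927). Complex poles were used to identify neural networks by Fefferman (1994) and Vlačić & Bölcskei (2022). Those arguments match the poles of two models, which is not possible when one model has an arbitrary gate.
- Eliminating unknown mixing weights by projection is the functional differencing of Bonhomme (2012).
- Criteria based on support functions, like (2), appear in Beresteanu et al. (2011).
- Once identifiability is known, Theorem 4.3 follows the approach of Chamberlain (1987), with the sample splitting of Schick (1986).
- The division of the inverse bound into local and global parts follows Nguyen et al. (2024).

**Limitations and future directions.** The constant $\kappa$ comes from compactness, so we do not know how it scales with $d$, $k$ and $K$. Minimizing (2) is a nonconvex problem, and we give no efficient algorithm. A single collapsed expert is covered for free gates but not for the standard softmax gate. For $K\le k$, it remains to determine which restrictions on the gate restore identifiability.

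---

# Supplementary Material

Appendix A proves identifiability, Appendix B proves the estimation results, and Appendix C proves the two propositions.

## A. Proofs for Identifiability

### A.1 Proof of Theorem 3.3

We first treat the case in which the span contains each $e^{z_i}$.

**Lemma A.1.** *Let $1\le m\le k<K$, and let $v_1,\dots,v_m$ be exponential vectors with exterior product $\omega\not\equiv0$. If $e^{z_i}\wedge\omega\equiv0$ for every $i$, then $m=k$ and the $v_j$ are the $e^{z_i}$ in some order.*

*Proof.* The map $(\lambda,z)\mapsto(\lambda_ie^{z_i})_i$, with all $\lambda_i\ne0$, is a local biholomorphism into the $K\times k$ matrices. Hence the $e^{z_i}$ are independent outside an analytic set of codimension at least $K-k+1\ge2$. It follows that $m=k$, and that $v_j\wedge e^{z_1}\wedge\dots\wedge e^{z_k}\equiv0$ for each $j$. If $k=1$ we are done, since last coordinates equal one. So let $K\ge3$.

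Fix $v=v_j=\exp(Lz+c)$. Outside the analytic set,
$$v(z)=\sum_i\lambda_i(z)e^{z_i}\tag{4}$$
with unique holomorphic coefficients. Holomorphic functions extend across analytic sets of codimension at least two (Riemann's second extension theorem; Grauert & Remmert, 1984, Chapter 7). Thus (4) holds everywhere with entire $\lambda_i$.

The last coordinate of (4) gives $\sum_i\lambda_i\equiv1$. Setting $z=0$ gives $c=0$. Differentiating at $0$ gives $Lz=\sum_i\gamma_iz_i$, where $\gamma_i:=\lambda_i(0)$ is real because $L$ is.

Now take $z_i=y\in\mathbb T_{\mathbb R}$ with distinct coordinates, and $z_l=0$ for $l\ne i$. By (4), $e^{\gamma_iy}$ is a combination of $\mathbf 1$ and $e^y$. So the graph of $t\mapsto t^{\gamma_i}$ on $(0,\infty)$ has three collinear points, which forces $\gamma_i\in\{0,1\}$. As $\sum_i\gamma_i=1$, we get $v=e^{z_i}$ for some $i$. Different $j$ give different $i$ because $\omega\not\equiv0$. ∎

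It remains to show that $e^{z_i}\wedge\omega\equiv0$ under the hypotheses of Theorem 3.3. This is immediate for $k=1$, so assume $k\ge2$ and $K\ge3$. Write $v_j=\exp(L_jz+c_j)$.

Let $\Omega\subset\mathbb T^k$ be the dense open set on which $\omega\ne0$ and all $Z(z_i)\ne0$. For $z\in\Omega$, let $\mathcal V(z)$ be the span of the $v_j(z)$. It has dimension $m$, varies continuously, and contains $p(z)$. Put $H:=\{h\in\mathbb C^K:\langle\mathbf 1,h\rangle=0\}$. Then $p(z)\notin H$, since $\sum_iw_i\ne0$.

**Symmetries.** Let $S$ be the set of $(\xi,\chi)\in\mathbb T_{\mathbb R}^k\times\mathbb T_{\mathbb R}$ such that
$$\mathcal V(z+t\xi)=e^{t\chi}\odot\mathcal V(z)\quad\text{whenever }t\in\mathbb C\text{ and }z,\,z+t\xi\in\Omega.\tag{5}$$
This is a real vector space. To add two elements, apply (5) twice for a dense set of $z$ and use continuity. The space $S$ contains all solutions of $L_1\xi=\dots=L_m\xi=\chi$, so
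$$\dim S\ge(k+1-m)(K-1).\tag{6}$$
Define
$$S_0:=\{\xi:(\xi,0)\in S\},\qquad\mathcal A:=\{\chi:(\xi,\chi)\in S\text{ for some }\xi\}.$$
Put $\alpha:=\dim\mathcal A=\dim S-\dim S_0$. Let $I$ be the set of indices $i$ such that $\xi_i\ne0$ for some $\xi\in S_0$.

**Residues.** We claim that, for $(\xi,\chi)\in S$ and $z\in\Omega$,
$$Z(z_i+t_0\xi_i)=0\quad\Longrightarrow\quad\exp\big(z_i+t_0(\xi_i-\chi)\big)\in\mathcal V(z).\tag{7}$$
By (5), $e^{-t\chi}\odot p(z+t\xi)\in\mathcal V(z)$ for all $t$ outside a discrete set. Multiply by $Z(z_i+t\xi_i)/w_i$ and let $t\to t_0$. This proves (7) when $Z(z_l+t_0\xi_l)\ne0$ for all $l\ne i$. The general case follows by perturbing those $z_l$.

An *$i$-field* is a holomorphic map $r$ on a nonempty open set $O\subset\mathbb T$ such that $r(z_i)\in\mathcal V(z)$ whenever $z\in\Omega$ and $z_i\in O$. We construct fields from (7).

Let $(\xi,\chi)\in S$ with $\xi_i\ne0$. Call $h=e^y$, with $y\in\mathbb T$, *admissible* for $\xi_i$ if $h\in H$ and $\langle h,\xi_i\rangle\ne0$. A nonzero element of $\mathbb T$ defines a nonzero functional on $H$. So the scalar multiples of vectors admissible for finitely many given directions are dense in $H$.

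Take an admissible $h=e^y$ and any $t_0\in\mathbb C$. By the implicit function theorem, the equation $Z(z_i+t\xi_i)=0$ has a holomorphic solution $t(z_i)$ near the *center* $y-t_0\xi_i$, equal to $t_0$ there. Then
$$r(z_i):=\exp\big(z_i+t(z_i)(\xi_i-\chi)\big)\tag{8}$$
is an $i$-field, with value $e^{-t_0\chi}\odot h$ at the center. If $\chi=0$, all its values lie in $H$.

Fields for different indices depend on different variables. Hence any linear independence arranged among their values holds on a nonempty open subset of $\Omega$.

**Step 1: $|I|\le m-1$ and $\dim S_0\le|I|$.** For each $i\in I$, take a field (8) with $\chi=0$. Since $|I|\le k\le\dim H$, their values can be chosen independent. They lie in $H$ and $p$ does not, so $|I|+1\le m$.

Suppose that $\xi,\xi'\in S_0$ have linearly independent components $\xi_i,\xi_i'$ for some $i$. Take $h=e^y$ admissible for both, and $t_0=0$. At a point $z_i$ near $y$ with $Z(z_i)\ne0$, the solutions $t(z_i)$ and $t'(z_i)$ are small and nonzero. The two fields therefore take different values there. Both values have last coordinate one, so they are independent.

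Since $|I|+1\le m\le\dim H$, we can add one field for each other index of $I$ and keep independence. On a nonempty open subset of $\Omega$, the space $\mathcal V(z)$ then has a basis made of

- $|I|+1$ vectors that depend only on $(z_l)_{l\in I}$, and
- a fixed collection of $m-|I|-1$ of the vectors $v_j(z)$.

As $k-|I|>m-|I|-1$, there is a nonzero $\zeta\in\mathbb T_{\mathbb R}^k$ with $\zeta_l=0$ for $l\in I$ and $L_j\zeta=0$ for these $j$. Thus $\omega(z+t\zeta)$ and $\omega(z)$ are proportional on a nonempty open set of $(z,t)$, and hence everywhere by analytic continuation. So $\zeta\in S_0$, which contradicts the definition of $I$.

Therefore the projection of $S_0$ to each factor has dimension at most one, and $\dim S_0\le|I|$. Together with (6), this gives
$$K-1\ge\alpha\ge(k+1-m)(K-1)-|I|.$$
Since $|I|\le K-2$, we conclude that
$$m=k,\qquad\alpha+|I|\ge K-1,\qquad\alpha\ge1.\tag{9}$$

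**Step 2: for each $i$, some $(\xi,\chi)\in S$ has $\xi_i\ne0$.** Suppose instead that, say, $\xi_1=0$ throughout $S$. Then $1\notin I$. Differentiating $e^{-t\chi}\odot p(z+t\xi)$ at $t=0$ shows that $\mathcal V(z)$ contains the vectors
$$Z(z_1)\,p(z),\qquad Z(z_1)\big(\chi\odot p(z)-\partial_\xi p(z)\big)\quad\text{for }(\xi,\chi)\in S.$$
Here $\partial_\xi p$ does not depend on $z_1$. Where the other $Z(z_l)$ are nonzero, these vectors extend holomorphically to points with $h:=e^{z_1}\in H$. Their values there are $w_1h$ and $w_1\chi\odot h$.

Choose $h$ admissible for some nonzero $\chi\in\mathcal A$. The values then span $U:=h\odot(\mathbb C\mathbf 1+\mathbb C\mathcal A)$. This space has dimension $\alpha+1$ and is not contained in $H$, so $U+H=\mathbb C^K$. By (9), its codimension is at most $|I|$. We can therefore choose $H$-valued $i$-fields, one for each $i\in I$, whose values together with $U$ span $\mathbb C^K$.

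Perturb $z_2,\dots,z_k$ so that $Z(z_l)\ne0$ for all $l\ge2$, and then perturb $z$ into $\Omega$. The spanning property persists, so $\mathcal V(z)=\mathbb C^K$. This contradicts $k<K$.

**Step 3: $\xi_i=\chi$ for all $(\xi,\chi)\in S$ and all $i$.** A real vector space is not a finite union of proper subspaces. By Step 2 and (9), some element of $S$ thus has $\chi\ne0$ and all $\xi_l\ne0$. For each $l$, the possible central values $e^{-t_0\chi}\odot h$ of its $l$-fields span $\mathbb C^K$, because $H$ and $e^{-\chi}\odot H$ are different hyperplanes.

It follows that any two $i$-fields are proportional wherever both are defined. Otherwise we could add one field for each $l\ne i$, each outside the span of the previous ones, as that span has dimension at most $k<K$. This would put $k+1$ independent vectors in $\mathcal V(z)$.

Apply this to the fields (8) of two elements $(\xi,\chi),(\xi',\chi')\in S$ with $\xi_i,\xi_i'\ne0$, using the same $h=e^y$ and $t_0=0$. The fields are proportional with last coordinate one, so they are equal. Hence, near $y$,
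$$t(z_i)(\xi_i-\chi)=t'(z_i)(\xi_i'-\chi').$$
The differential of $t$ at $y$ is $-\langle h,\cdot\rangle/\langle h,\xi_i\rangle$, and similarly for $t'$. Therefore
$$\langle h,\xi_i'\rangle(\xi_i-\chi)=\langle h,\xi_i\rangle(\xi_i'-\chi').\tag{10}$$
By scaling and density, (10) holds for all $h\in H$ and all pairs of elements of $S$.

Call $i$ *exceptional* if $\xi_i\ne\chi$ somewhere on $S$. For such an $i$, fix an element with $\xi_i\ne\chi$, $\xi_i\ne0$ and $\chi\ne0$, and let $(\xi',\chi')\in S$ be arbitrary. Reading (10) in a coordinate where $\xi_i-\chi$ is nonzero gives $\xi_i'=\lambda\xi_i$ for some $\lambda\in\mathbb R$. Then (10) gives $\chi'=\lambda\chi$. So an exceptional index forces $\alpha=1$, and it does not belong to $I$.

An index that is not exceptional does not belong to $I$ either. Hence $I=\emptyset$, and (9) gives $\alpha\ge K-1\ge2$. Thus no index is exceptional.

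The fields (8) are now $r(z_i)=e^{z_i}$. So $e^{z_i}\wedge\omega$ vanishes on a nonempty open set, and hence everywhere. Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 3.1

Write $u_i:=u(\cdot;\theta_i^*)\in\mathcal E^K$ and $Z_i:=\langle\mathbf 1,u_i\rangle$.

**Lemma A.2.** *Let $\theta^*$ be regular for $\pi^*$, and let $\mathcal N\subset\mathcal E\setminus\{0\}$ be finite. There are $x_0\in\mathbb R^d$, nonzero reals $w_1,\dots,w_k$ with nonzero sum, and a ring homomorphism $\Lambda$ from $\mathcal E$ to the entire functions on $\mathbb T^k$ such that:*

*(i) $\Lambda c=c(x_0)$ for each polynomial $c$, and $\Lambda u(\cdot;\theta_j)$ is an exponential vector for each expert parameter $\theta_j$;*

*(ii) $\Lambda A\not\equiv0$ for all $A\in\mathcal N$;*

*(iii) $\Lambda u_i=\rho\odot e^{z_i}$ for all $i$, where $\rho$ is an exponential vector, and $\rho=\mathbf 1$ under (R1);*

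*(iv) $\sum_iw_i\Lambda A_i\equiv0$ for every relation $A$ of $\pi^*$.*

*Proof.* Assume (R1). Let $\mathcal E_0\subset\mathcal E$ be the subring with frequencies in $\Gamma(\pi^*)$, and let $\mathbb F_0$ be its fraction field. The family of relations in Definition 2.1 lies in $\mathcal E_0^k$.

The $\mathbb F_0$-span of this family contains none of $e_1,\dots,e_k,\mathbf 1$. Otherwise a nonzero multiple of that vector would be a relation, giving $\pi_i^*=0$ a.s. or $\sum_i\pi_i^*=0$ a.s. Since $\mathbb F_0$ is infinite, the annihilator of the family contains a vector $\varpi$ with all $\varpi_i\ne0$ and $\sum_i\varpi_i\ne0$. Clearing denominators, we take $\varpi\in\mathcal E_0^k$. By maximality, every relation $A$ has a nonzero multiple that is an $\mathcal E$-combination of the family, unless $A=0$. Hence $\langle A,\varpi\rangle=0$ for every relation.

Choose $x_0$ at which all $\varpi_i$, their sum, and all members of $\mathcal N$ are nonzero. Put $w:=\varpi(x_0)$ and $z_{is}^0:=a_{is}^*+(b_{is}^*)^\top x_0$. By (R1), there are $\mathbb Q$-linear maps $\ell_{is}:\mathbb R^d\to\mathbb Q$, for $i\in[k]$ and $s\in[K-1]$, that vanish on $\Gamma(\pi^*)$ and are dual to the vectors $b_{is}^*$. Define
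$$\Lambda\big(c(x)e^{\gamma^\top x}\big):=c(x_0)\exp\Big(\gamma^\top x_0+\sum_{i,s}\ell_{is}(\gamma)(z_{is}-z_{is}^0)\Big)\tag{11}$$
and extend additively. The exponent is additive in $\gamma$, so $\Lambda$ is a ring homomorphism. Properties (i) and (iii) are read off from (11). Property (ii) holds because $(\Lambda A)(z^0)=A(x_0)$. Finally, $\Lambda\varpi=w$, which gives (iv).

Under (R2), take $\ell_{is}$, for $i\ge2$, dual to the vectors $b_{is}^*-b_{1s}^*$. In (11), sum over $i\ge2$ and replace $z_{is}-z_{is}^0$ by $(z_{is}-z_{1s})-(z_{is}^0-z_{1s}^0)$. Then (i) and (ii) hold as before, and (iii) holds with $\rho=\Lambda u_1\odot e^{-z_1}$. The only relation is zero, so (iv) holds with $w=\mathbf 1$. ∎

We now prove the theorem. Put $v_j:=u(\cdot;\theta_j)$, and reorder so that $v_1,\dots,v_r$ is a basis of their span over the fraction field of $\mathcal E$. Nonzero elements of $\mathcal E$ are a.s. nonzero, so $g_*(X)$ lies a.s. in the span of $v_1(X),\dots,v_r(X)$. Define
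$$A_i:=\Big(\prod_{l\ne i}Z_l\Big)\,u_i\wedge v_1\wedge\dots\wedge v_r.$$
Then $\sum_i\pi_i^*A_i=0$ a.s., so each coordinate of the exterior product gives a relation.

Apply Lemma A.2, with $\mathcal N$ consisting of the nonzero coordinates of $v_1\wedge\dots\wedge v_r$ and of all the differences $v_j-u_i$. For $j\le r$, the maps $\widetilde v_j:=\rho^{-1}\odot\Lambda v_j$ are exponential vectors, and their exterior product $\omega$ is not identically zero.

Under (R1), property (iv) says that $p\wedge\omega\equiv0$, so Theorem 3.3 applies. Under (R2), every $A_i$ is zero. Then $e^{z_i}\wedge\omega\equiv0$, so Lemma A.1 applies.

In both cases $r=k$, and hence $m=k$. Also $\Lambda v_j=\Lambda u_{\sigma(j)}$ for a permutation $\sigma$. By the choice of $\mathcal N$, this gives $v_j=u_{\sigma(j)}$, that is, $\theta_j=\theta_{\sigma(j)}^*$.

Applied to $\theta=\theta^*$, the equality $r=k$ shows that $F_{\theta^*}(X)$ has rank $k$ a.s. The gate is then determined by $g_*=F_{\theta^*}\pi^*$. ∎

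### A.3 First-Order Identifiability

**Lemma A.3.** *Let $K>k$ and let $\theta^*$ be regular for $\pi^*$. If $P(X)J(X)\delta=0$ a.s., then $\delta=0$.*

*Proof.* Let $\eta_i(x)\in\mathbb T_{\mathbb R}$ be the change in the logits of expert $i$ in the direction $\delta$. Its coordinates are affine in $x$. The derivative of $f_i=u_i/Z_i$ in this direction is $\eta_i\odot f_i-\langle\eta_i,f_i\rangle f_i$. By hypothesis, the vectors
$$A_i:=\Big(\prod_{l\ne i}Z_l\Big)(\eta_i\odot u_i)\wedge u_1\wedge\dots\wedge u_k$$
therefore give a relation in each coordinate.

Suppose that $\eta_j\not\equiv0$. Apply Lemma A.2 with a nonzero coordinate of $\eta_j$ in $\mathcal N$, so that $\eta_j(x_0)\ne0$. Put
$$\Phi_i(z):=(\eta_i(x_0)\odot e^{z_i})\wedge e^{z_1}\wedge\dots\wedge e^{z_k}.$$
Under (R2), $\Phi_j\equiv0$. Under (R1), $\sum_iw_i\Phi_i\prod_{l\ne i}Z(z_l)\equiv0$. In both cases $\Phi_j(z)=0$ whenever $Z(z_j)=0$ and the other $Z(z_l)$ are nonzero.

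Fix $z_j$ with $Z(z_j)=0$. The vectors $e^{z_j}$ and $\eta_j(x_0)\odot e^{z_j}$ are independent. Since $k+1\le K$, generic values of the other $z_l$ give $\Phi_j(z)\ne0$, a contradiction. ∎

## B. Proofs for Convergence Rates of Expert Estimation

### B.1 Proof of Theorem 4.1

The ball $\mathcal B$ is uniformly bounded, and $\max_j\langle\psi,f(\cdot;\theta_j)\rangle\ge\langle\psi,g_{\pi,\theta}\rangle$ for every gate $\pi$. Hence
$$0\le Q(\theta)\le C\,\mathbb E_X[V(g_{\pi,\theta},g_*)].$$
This gives the inequality in (a), and also $Q(\theta^*)=0$. The rest follows from the next claim.

**Claim.** *If gates $\pi_n$ converge weakly to $\pi^*$ in $L^2$ of the law of $X$, and $\theta^*$ is regular for $\pi^*$, then $\liminf_n\kappa(\pi_n,\theta^*)>0$.*

Write $Q^{(n)}$ for the population criterion under $(\pi_n,\theta^*)$. If the claim fails, then along a subsequence there are a fixed $m\le k$ and points $\theta^n\to\theta$ in $\Theta^m$ with
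$$Q^{(n)}(\theta^n)/\mathcal D(\theta^n,\theta^*)\to0.\tag{12}$$

**Global Structure.** The loss is bounded, so $Q^{(n)}(\theta^n)\to0$. Passing to the limit for each fixed $\psi\in\mathcal B$ gives
$$\mathbb E\Big[\langle\psi,g_*\rangle-\max_j\langle\psi,f(\cdot;\theta_j)\rangle\Big]\le0.$$
By scaling, this holds for all polynomial $\psi$. By $L^1$ approximation, it holds for all bounded measurable $\psi$. Take $\psi(x)$ to be the component of $g_*(x)$ orthogonal to the columns of $F_\theta(x)$. The inequality becomes $\mathbb E\|\psi\|^2\le0$. By Theorem 3.1, $m=k$ and, after relabeling, $\theta=\theta^*$.

**Local Structure.** Write $\theta^n=\theta^*+\varepsilon_n\delta_n$, where $0<\varepsilon_n\to0$ and $\|\delta_n\|=1$. We may assume $\delta_n\to\delta$. Define
$$N_\theta:=\det(F_\theta^\top F_\theta)\,\mathrm{Id}-F_\theta\,\mathrm{adj}(F_\theta^\top F_\theta)F_\theta^\top.$$
This symmetric matrix is smooth in $(x,\theta)$ and satisfies $N_\theta F_\theta=0$. Moreover, $N_{\theta^*}$ is a.s. a positive multiple of $P$. By Lemma A.3 and approximation, there is a polynomial $\psi_0$ with
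$$\tau:=-\mathbb E\langle\psi_0,N_{\theta^*}J\delta\rangle>0.$$
For some $R>0$, all the functions $N_{\theta^n}\psi_0/R$ lie in $\mathcal B$. They are orthogonal to the columns of $F_{\theta^n}$, so
$$R\,Q^{(n)}(\theta^n)\ge\mathbb E\big\langle\psi_0,N_{\theta^n}(F_{\theta^*}-F_{\theta^n})\pi_n\big\rangle=\varepsilon_n(\tau+o(1)).$$
The last step uses the uniform convergence of $N_{\theta^n}(F_{\theta^*}-F_{\theta^n})/\varepsilon_n$ and the weak convergence of $\pi_n$. Since $\mathcal D(\theta^n,\theta^*)\le\varepsilon_n$, this contradicts (12) and proves the claim.

Taking $\pi_n=\pi^*$ completes part (a).

If (b) fails, there are gates $\pi_n$ with $\min_i\mathbb E\pi_{n,i}\ge\varepsilon$ for which the sets $\{\theta^*:\kappa(\pi_n,\theta^*)<1/n\}$ have volume greater than $\eta$. These sets are relatively open, and hence measurable. The gates with $\min_i\mathbb E\pi_i\ge\varepsilon$ form a closed, bounded, convex subset of $L^2$. So a subsequence converges weakly to such a gate $\pi^*$. By Proposition 2.3(a) and the claim, the indicators of the sets tend to zero almost everywhere along this subsequence. Dominated convergence gives a contradiction. ∎

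### B.2 Proof of Theorem 4.2

Let $\mathcal H$ be the class of summands in (2), as $\psi\in\mathcal B$, $m\le K-1$ and $\theta\in\Theta^m$ vary. Let $\Delta_n$ be the largest absolute difference between sample mean and expectation over $\mathcal H$. Then $|Q_n-Q|\le\Delta_n$.

By Sobolev embedding, $\mathcal B$ is bounded in the $C^d$ norm. Its $\epsilon$-entropy in the supremum norm is therefore at most $C/\epsilon$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). The summands are bounded and Lipschitz in $(\psi,\theta)$, so the same bound holds for $\mathcal H$. Dudley's entropy bound gives $\mathbb E\Delta_n\le C/\sqrt n$. The bounded differences inequality then gives
$$\mathbb E\Delta_n^2\le C/n,\qquad\mathbb P(\Delta_n>n^{-1/4})\le Ce^{-c\sqrt n}.\tag{13}$$

Suppose that $n>(2/\kappa)^4$ and $\Delta_n\le n^{-1/4}$. Then $Q_n(\theta^*)\le n^{-1/4}$. Every $\theta$ with fewer than $k$ experts has $Q_n(\theta)\ge\kappa-\Delta_n>n^{-1/4}$. Hence $\widehat k_n=k$, and
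$$\kappa\,\mathcal D(\widehat\theta_n,\theta^*)\le Q(\widehat\theta_n)\le Q_n(\theta^*)+\Delta_n\le2\Delta_n.$$
Since $\mathcal D$ is bounded, (13) gives both conclusions for such $n$. For $n\le(2/\kappa)^4$, the risk bound follows from boundedness alone. ∎

### B.3 Proof of Theorem 4.3

All class probabilities of experts in $\Theta$ are at least some $c>0$ on $\mathcal X$. Hence $P\preceq W\preceq P/c$, and $\mathcal I$ is positive definite by Lemma A.3. Also $WF_{\theta^*}=0$ and $W\mathrm{diag}(g_*)W=W$. So the vector
$$\varphi(X,Y):=J^\top W(e_Y-g_*)$$
has conditional mean zero and covariance $\mathcal I$.

**Step 1: Construction.** Split the sample in half. From the first half, compute the estimator $\widehat\theta$ of Theorem 4.2. For the analysis we restrict to $\widehat k=k$, which has probability tending to one, and label $\widehat\theta$ to match $\theta^*$.

From the same half, compute a regression estimate $\widehat g$ with $\mathbb E\|\widehat g(X)-g_*(X)\|^2\to0$. Nearest-neighbor estimates have this property for every distribution (Stone, 1977). Let $\widehat\pi(x)$ be the minimum-norm minimizer of $\|\widehat g(x)-F_{\widehat\theta}(x)\pi\|$ over the simplex. Then
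$$\|F_{\theta^*}(\widehat\pi-\pi^*)\|\le2\|\widehat g-g_*\|+C\|\widehat\theta-\theta^*\|.$$
As $F_{\theta^*}$ has full rank a.s., $\widehat\pi(X)\to\pi^*(X)$ in probability.

Define $\widehat J$ and $\widehat W$ like $J$ and $W$, from the model $(\widehat\pi,\widehat\theta)$. They are uniformly bounded. The defining formulas are continuous wherever $F_\theta$ has full rank, so $\widehat J(X)\to J(X)$ and $\widehat W(X)\to W(X)$ in mean square. With $\mathbb P'$ denoting the average over the second half, put
$$\widetilde\theta^{(1)}:=\widehat\theta+\big(\mathbb P'\widehat J^\top\widehat W\widehat J\big)^+\,\mathbb P'\widehat J^\top\widehat We_Y.$$

**Step 2: Expansion.** Conditioning on the first half and applying Chebyshev's inequality gives
$$\mathbb P'\widehat J^\top\widehat W(e_Y-g_*)=\mathbb P'\varphi+o_P(n^{-1/2}).$$
Both $\mathbb P'\widehat J^\top\widehat W\widehat J$ and $\mathbb P'\widehat J^\top\widehat WJ$ tend to $\mathcal I$ in probability. Since $\widehat WF_{\widehat\theta}=0$, we have, uniformly in $x$,
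$$\widehat Wg_*=\widehat W(F_{\theta^*}-F_{\widehat\theta})\pi^*=-\widehat WJ(\widehat\theta-\theta^*)+O(\|\widehat\theta-\theta^*\|^2).$$
As $\widehat\theta-\theta^*=O_P(n^{-1/2})$, it follows that
$$\widetilde\theta^{(1)}-\theta^*=\mathcal I^{-1}\mathbb P'\varphi+o_P(n^{-1/2}).$$
Exchange the halves to obtain $\widetilde\theta^{(2)}$. Let $\widetilde\theta_n$ be the average of the two under their closest matching of labels, or $\widetilde\theta^{(1)}$ if their sizes differ. The true experts are distinct by Theorem 3.1, so the matching is correct with probability tending to one. Thus $\widetilde\theta_n$ is asymptotically linear with influence function $\mathcal I^{-1}\varphi$, and the central limit theorem applies.

**Step 3: Lower bound.** We have $P(\mathrm{diag}(g_*)WJ-J)=0$. So there is a measurable matrix $B(x)$ with
$$J+F_{\theta^*}B=\mathrm{diag}(g_*)WJ.$$
Multiplying by $\mathbf 1^\top$ gives $\mathbf 1^\top B=0$. Let $B_R$ equal $B$ on the set where $\|B\|\le R$ and $\min_i\pi_i^*\ge1/R$, and zero elsewhere. For small vectors $\delta$, the pair $(\pi^*+B_R\delta,\ \theta^*+\delta)$ is a valid model. Its Fisher information at $\delta=0$ is
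$$\mathbb E\big[(J+F_{\theta^*}B_R)^\top\mathrm{diag}(g_*)^{-1}(J+F_{\theta^*}B_R)\big].$$
The integrand equals $J^\top WJ$ on that set and is uniformly bounded elsewhere. If the gate is a.s. positive, the information therefore tends to $\mathcal I$ as $R\to\infty$. ∎

## C. Proofs of the Propositions

### C.1 Proof of Proposition 2.3

(a) The set $\Gamma(\pi)$ is countable. Condition (R1) fails only if $\sum_{i,s}q_{is}b_{is}^*=\gamma$ for some nonzero rational array $q$ and some $\gamma\in\Gamma(\pi)$. This is a countable union of proper affine subspaces.

(b) The identities $e^{\beta_{0k}+\beta_{1k}^\top x}\pi_i-e^{\beta_{0i}+\beta_{1i}^\top x}\pi_k=0$, for $i<k$, are independent relations. The family is maximal, since $k$ independent relations would force $\pi=0$.

(c) For a gate that selects one expert, a relation $A$ has $A_i=0$ on a set of positive measure. Hence $A_i\equiv0$.

For the modified gate, a relation gives $\sum_ie^{\beta_{0i}}A_i(x)e^{\beta_{1i}^\top M(x)}=0$ on all of $\mathbb R^d$, by analyticity. Products of linearly independent functions of separate variables are linearly independent. It therefore suffices to show that the functions $t^ae^{\gamma t+\beta\mu(t)}$, for distinct $(a,\gamma,\beta)\in\mathbb Z_{\ge0}\times\mathbb R^2$, are linearly independent.

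A dependence has the form $\sum_\beta C_\beta(t)e^{\beta\mu(t)}=0$ with nonzero exponential polynomials $C_\beta$. It extends to $\mathbb C$ outside the poles of $\mu$.

If $\mu$ has a pole $t_0$, approach it along a curve on which $\mu$ is real and at least a positive multiple of $1/|t-t_0|$. Each $C_\beta$ is bounded near $t_0$ and vanishes there to finite order at most. So the term with the largest $\beta$ dominates, a contradiction.

If $\mu$ is entire, we use Borel's theorem (Borel, 1897): the exponentials of entire functions with pairwise nonconstant differences are linearly independent over the polynomials. It applies to the functions $\gamma t+\beta\mu(t)$ because $\mu$ is not affine. ∎

### C.2 Proof of Proposition 3.2

(a) By compactness, all coordinates of $g_*$ are at least some $c\in(0,1/K]$. For each $\epsilon\in(0,c)$, take the $K$ constant experts $(1-K\epsilon)e_j+\epsilon\mathbf 1$ and the gate $\pi_j=(g_{*,j}-\epsilon)/(1-K\epsilon)$. Their mixture is $g_*$.

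(b) Use the gate in (3). Exchange the class-1 parameters of experts 1 and 2, and define the new gate by the same formula. The function $g_*$ is unchanged. The new first expert differs from $\theta_1^*$ in class 1 and from $\theta_2^*$ in class 2, so the new experts are not a permutation of the old ones.

For the last two parts, observe the following. If $u(\cdot;\theta_1^*)$ is a positive combination of two unnormalized experts, then $f(x;\theta_1^*)$ is a convex combination of their normalized versions at every $x$. The coefficients can be absorbed into the gate.

(c) Shift $a_{11}^*$ by $\pm\epsilon$ to obtain unnormalized experts $u^\pm$. Then $u_1=\lambda u^++(1-\lambda)u^-$, where $\lambda\in(0,1)$ solves $\lambda e^\epsilon+(1-\lambda)e^{-\epsilon}=1$.

(d) Suppose that experts 1 and 2 have the same slopes. For small $\epsilon>0$, the vector $u':=(u_1-\epsilon u_2)/(1-\epsilon)$ is an unnormalized expert with those slopes. It varies with $\epsilon$ because $u_1\ne u_2$. Since $u_1=(1-\epsilon)u'+\epsilon u_2$, it can replace expert 1. ∎
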